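\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{The Exact Error of Anisotropic Total Variation Deblurring of 2D Bar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order, what anisotropic total variation deblurring returns for an arbitrary 2D bar code. The error counts the points at which two black squares touch diagonally. If there are $N$ such points and frequencies up to $1/h$ are resolved, every minimizer lies at $L^1$ distance $(4N+o(1))h^2$ from the code. It differs from the code by grey seams of explicit width which run along entire edges. For Gaussian blur of standard deviation $\sigma$ and noise of size $\delta$, the worst-case error with the best fidelity parameter is $(2N+o(1))\sigma^2/\log(1/\delta)$. Adding the constraint $0\le u\le1$ makes the error smaller than every power of $1/\log(1/\delta)$. We also prove an error bound of the sharp order $h^2$ for all piecewise constant images with horizontal and vertical edges, with no assumption on the signs of their jumps.
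\end{abstract}

\section{Introduction}

This article is concerned with the output of total variation deblurring when the signal comes from a 2D bar code. A \emph{block image} is a finite linear combination of characteristic functions of bounded axis-parallel rectangles. A \emph{bar code} is a block image $z=\one_S$ with values $1$ (black) and $0$ (white). The boundary of $S$ is locally straight except at finitely many vertices, which cut it into \emph{edges}. Near a vertex, $S$ fills either one or three quadrants (a \emph{corner}) or two opposite quadrants (a \emph{crossing}). Matrix codes are full of crossings: if the squares are colored by fair coin tosses, each interior lattice point is a crossing with probability $1/8$.

For a general block image $z$, a \emph{reversal} is a point at which the jump of $z$ across a vertical or horizontal line switches between a strictly positive and a strictly negative value. The reversals of a bar code are its crossings.

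Building on \cite{ROF,CE}, Choksi, van Gennip and Oberman \cite{CGO} proposed to recover $z$ from the signal $f=k*z+n$ by minimizing
\[
F_3(u):=J(u)+\lambda\|k*u-f\|_1,\qquad J(u):=\int_{\R^2}|u_x|+|u_y|,\qquad u\in BV(\R^2).
\]
Here $k\in L^1(\R^2)$ is a blurring kernel with integral one, $n\in L^1(\R^2)$ is noise, and $\lambda>0$. They call $F_3$ \emph{faithful} to $z$ if, for $n=0$ and suitable $\lambda$, the unique minimizer is $z$. Their Theorem 6.5 asserts faithfulness to every bar code. Their experiments, however, were very sensitive to noise and showed artifacts at diagonally arranged squares. In fact that theorem is incorrect: an elementary computation (Section~\ref{sec:fail}) shows that $F_3$ is faithful to no bar code with a crossing. So it remains to find out what the method does to a typical code.

The answer is expressed through a length determined by $k$ and $\lambda$. Write $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. A \emph{filter} is a real even Schwartz function $\phi$ such that $\hat\phi$ has compact support and equals $1$ near the origin. Put $\phi_h:=h^{-2}\phi(\cdot/h)$. A family of pairs $(k,\lambda)$, indexed by $h\to0$, has \emph{resolution $h$} if the following hold for every filter $\phi$.
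\begin{itemize}
\item[(R1)] If $\supp\hat\phi$ lies in the open unit disc, then $\phi_h=g*k$ with $\|g\|_1=o(\lambda h)$.
\item[(R2)] If $\hat\phi=1$ near $[-1,1]^2$, then $\lambda\|k-\phi_h*k\|_1\to0$.
\end{itemize}
Thus the fidelity term enforces the frequencies below $1/h$ and ignores those above. The main examples, verified in Lemma~\ref{lem:kernels}, are these.
\begin{itemize}
\item \emph{Gaussian blur}: $\hat k(\xi)=e^{-\sigma^2|\xi|^2/2}$ with any fixed $\sigma$, $\lambda\to\infty$, and $h^2=\sigma^2/(2\log\lambda)$.
\item \emph{Diffraction-limited blur}: $k=h^{-2}k_0(\cdot/h)$ and $\lambda h\to\infty$, where $\hat k_0$ has no zero in the open unit disc and vanishes outside $[-1,1]^2$. The Airy kernel is an example.
\end{itemize}

We address three questions, the last of which takes up two problems posed in \cite[Section 9]{CGO}.
\begin{enumerate}
\item How large is the reconstruction error for an arbitrary block image?
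\item What exactly is the minimizer for a bar code, and does thresholding repair it?
\item How does the error depend on the noise? Can one exploit, in a convex way, the knowledge that the image is binary?
\end{enumerate}

Theorem~\ref{thm:block} settles Question 1: the $L^1$ error is always $O(h^2)$, and it has exactly this order if there is a reversal. Our main result, Theorem~\ref{thm:main}, answers Question 2. Let an edge $e$ have length $\ell_e$, and let $c_e\in\{0,1,2\}$ of its endpoints be crossings. Up to $o(h^2)$ in $L^1$, every minimizer is obtained from $z$ by replacing each edge with a seam of grey value $\frac12$ and half-width
\begin{equation}\label{eq:q}
q_e:=\frac{c_e}{\ell_e}\,h^2 .
\end{equation}
The lengths cancel in the total error. For a code with $N$ crossings,
\[
\|u-z\|_1=(4N+o(1))\,h^2 .
\]
The reason for (\ref{eq:q}) is a competition. A seam of half-width $q$ saves $c_eq$ of total variation at its ends, while concealing it from the frequencies below $1/h$ costs $\ell_eq^2/(2h^2)$. Question 3 is answered for Gaussian blur in Theorems~\ref{thm:noise} and~\ref{thm:box}.

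The closest earlier work is that of Holler and Wirth \cite{HW}. They prove exact recovery of block images from low Fourier coefficients, with an $L^1$ error bounded by the square root of the noise norm. They assume that the jumps have a single sign along each entire horizontal or vertical line, which excludes reversals, and they give numerical evidence that some such assumption is needed. Results for general operators, such as \cite{BO,IMS,DDP}, assume a source condition. Our results concern images for which that condition fails, and we know of no earlier determination of the error there. For other work on variational bar code restoration see \cite{CG,Dab,GAGC}.

Several tools are borrowed. Band-limited dual certificates with a quadratic peak come from \cite{CF}. Their use with a weighted total variation and the Cauchy--Schwarz inequality follows \cite{HW}. Piecewise affine vector fields for bar codes come from \cite[Theorem 4.1]{CGO}. Our vector field joins these two kinds. The sharp constant is that of Bernstein's inequality \cite[Chapter 11]{Boas}. The use of smooth sign patterns together with the constraint $0\le u\le1$ appears in \cite{Mao}.

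Throughout, $z$ is fixed and $h$ is small. Constants $c,C>0$ do not depend on $h$. The symbol $O(h^\infty)$ means $O(h^m)$ for every $m$, and $J(u;A)$ is the anisotropic variation of $u$ on $A$. The functional with a clean signal is denoted by
\[
\cF(u):=J(u)+\lambda\|k*(u-z)\|_1 .
\]
Some standard facts, including the existence of minimizers, are in the appendix.

\section{Failure of faithfulness}\label{sec:fail}

\begin{lemma}\label{lem:split}
Let $z$ be a block image with a reversal on a vertical line, and put $z^q(x,y):=\frac12\big(z(x,y+q)+z(x,y-q)\big)$. For small $q>0$ and all $g\in L^1(\R^2)$,
\[
J(z^q)\le J(z)-cq,\qquad \|g*(z^q-z)\|_1\le qJ(z)\,\|g(\cdot,\cdot+q)-g\|_1 .
\]
\end{lemma}
\begin{proof}
Averaging does not increase $\int|z_y|$. Consider a point where the jump across a vertical line changes from $j^-$ to $j^+$. On an interval of length $2q$ around it, the jump of $z^q$ is $\frac12(j^++j^-)$. This changes $\int|z_x|$ by $q(|j^++j^-|-|j^+|-|j^-|)$, which is never positive and is negative at a reversal. For the second bound, $2(z^q-z)$ is a second difference of $z$. Move one of the two differences onto $g$ and use $\|z(\cdot,\cdot+q)-z\|_1\le qJ(z)$.
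\end{proof}

The same holds with the axes interchanged. Taking $g=k$ gives $\cF(z^q)\le\cF(z)-cq+o(q)$, and hence the following.

\begin{corol}\label{cor:fail}
A block image with a reversal does not minimize $\cF$, whatever $k\in L^1(\R^2)$ and $\lambda$ are.
\end{corol}

\begin{remark}
The proof of \cite[Theorem 6.5]{CGO} relies on \cite[Lemma 6.4]{CGO}, which uses the inequality $\|k*(w\dvg v)\|_1\le\|\dvg v\|_\infty\|k*w\|_1$. This can fail when $w$ changes sign. The faithfulness results of \cite{CGO} without blur are not affected.
\end{remark}

\section{Minimizers of $F_3$}\label{sec:min}

In this section $z$ is a block image and $(k,\lambda)$ has resolution $h$. Fix finitely many \emph{grid lines} $x=x_i$ and $y=y_j$ such that $z$ is constant on each cell. Let $d_1$ and $d_2$ be the distances to the vertical and to the horizontal grid lines. Put
\[
r:=h^{1/2},\qquad \omega(t):=\min\{1,t^2/h^2\}.
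\]

We begin by constructing a vector field. Fix $\beta\in(0,1)$ and a smooth probability density $\gamma$ with compact support in $(\sqrt\beta,1)$. The Schwartz function $\psi(t):=\int\cos(t\xi)\gamma(\xi)\,d\xi$ satisfies $\psi(0)=1$, $-\psi''(0)>\beta$, and $|\psi(t)|<1$ for $t\ne0$. Let $\chi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Let $\Sigma$ be smooth, odd and nondecreasing, with $\Sigma'(0)>0$ and $\Sigma=1$ on $[1,\infty)$. Define
\[
\Psi(t):=\psi(t/h)\chi(t/r),\qquad b(t):=\sgn t-\Sigma(t/r).
\]
Both vanish for $|t|\ge r$, and for $t\neq0$
\begin{equation}\label{eq:profiles}
1-|\Psi(t)|\ge c\,\omega(t),\qquad 1-|b(t)|=|\Sigma(t/r)|\ge c\min\{1,|t|/r\}.
\end{equation}

Let $p_i(y)\in\{0,\pm1\}$ be the sign of $z(x_i+,y)-z(x_i-,y)$. We turn $p_i$ into a smooth function $P_i$ by modifying it within distance $r$ of each discontinuity $y_j$.
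\begin{enumerate}
\item[(i)] If $p_i$ passes from $\mp1$ to $\pm1$, put $P_i(y)=\pm\Sigma((y-y_j)/r)$.
\item[(ii)] If $p_i$ is $\pm1$ on one side of $y_j$ and $0$ on the other, put $P_i(y)=\pm\chi((y-y_j)/r)$ on the latter side.
\end{enumerate}
Call $x_i$ \emph{active} on the line $y=y_j$ if $p_i$ is nonzero on at least one side of $y_j$. For active $x_i$ and $|x-x_i|\le2r$, put $a_j(x)=\pm1$ in case (i), with the same sign as there, and $a_j(x)=0$ otherwise. Extend $a_j$ affinely between consecutive intervals of this kind. Beyond the outermost ones let it go affinely to zero within unit distance. If there is no active point, put $a_j=0$. Now set
\begin{equation}\label{eq:v}
v_1(x,y):=\sum_iP_i(y)\Psi(x-x_i)+\sum_ja_j(x)\,b(y-y_j),
\end{equation}
and define $v_2$ by interchanging the axes. The field $v$ has compact support, $v_1$ is Lipschitz in $x$, and $v_2$ is Lipschitz in $y$. Write
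\[
\dvg v=\eta_0+\eta_1,
\]
where $\eta_0$ comes from the first sums in $v_1$ and $v_2$, and $\eta_1$ from the second sums. Then $\|\eta_1\|_\infty\le C$, and $\eta_1=0$ if $z$ has no reversal.

\begin{lemma}\label{lem:field}
We have $J(z)=-\int z\dvg v$. Almost everywhere,
\begin{equation}\label{eq:slack}
1-|v_1|\ge c\min\{1,d_2/r\}\,\omega(d_1),\qquad\text{and}\qquad |v_1|\le|\Psi(d_1)|\ \text{ where } d_2\ge r .
\end{equation}
The same holds with the indices interchanged.
\end{lemma}
\begin{proof}
The two sums in (\ref{eq:v}) can both be nonzero only where $|x-x_i|,|y-y_j|<r$ and case (i) applies. Indeed, near an inactive grid point $P_i=0$, and near any other active point $a_j=0$. In case (i), with $t=y-y_j$,
\[
v_1=p_i(y)\Big(|\Sigma(t/r)|\,\Psi(x-x_i)+1-|\Sigma(t/r)|\Big).
\]
Thus (\ref{eq:slack}) follows everywhere from (\ref{eq:profiles}). Moreover $v_1(x_i,y)=p_i(y)$ whenever $p_i(y)\ne0$. Integration by parts on horizontal lines gives $-\int z\,\partial_xv_1=\int|z_x|$, and similarly for $v_2$.
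\end{proof}

Let $u$ be a minimizer of $F_3$ and assume $\lambda\|n\|_1=o(h^2)$. We mollify $u$ so slightly that it moves by less than $e^{-1/h}/(1+\lambda\|k\|_1)$ in $L^1$. This does not increase $J$ and affects none of our conclusions. Since $|F_3-\cF|\le\lambda\|n\|_1$, we may therefore assume that $u$ is smooth and
\begin{equation}\label{eq:almost}
\cF(u)\le\inf\cF+2\lambda\|n\|_1+O(h^\infty).
\end{equation}
Fix a filter $\phi$ such that $\hat\phi$ is supported in the open unit disc and equals $1$ on a centered disc of radius larger than $\max\supp\gamma$. We write
\begin{gather*}
w:=u-z,\qquad \Phi:=\lambda\|k*w\|_1,\qquad L:=\|\phi_h*w\|_1,\qquad \Delta:=(\cF(u)-J(z))^+,\\
\cE:=\int\big(|u_x|-v_1u_x\big)+\big(|u_y|-v_2u_y\big)\ \ge\ \int(1-|v_1|)|u_x|+(1-|v_2|)|u_y| .
\end{gather*}
Then $\Delta=o(h^2)$, and by (R1)
\begin{equation}\label{eq:eps}
L\le\varepsilon h\Phi,\qquad \varepsilon:=\|g\|_1/(\lambda h)\to0 .
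\end{equation}
In particular $\|w\|_1\le L+ChJ(w)=O(h)$, so Lemma~\ref{lem:tv}(c) applies to $u$.

Call a family of smooth functions \emph{slow} if it is supported in a fixed ball and its derivatives of order $m$ are $O(r^{-m})$ for every $m\ge0$. Let $\rho_r$ be a standard mollifier supported in the disc of radius $r$.

\begin{lemma}\label{lem:low}
For every slow $\eta$,
\begin{equation}\label{eq:slow}
\Big|\int\eta w\Big|+\|\rho_r*w\|_1\le CL+O(h^\infty).
\end{equation}
Moreover,
\begin{equation}\label{eq:master}
\cE+\tfrac12\Phi\le\cF(u)-J(z)+\int\eta_1w+O(h^\infty).
\end{equation}
\end{lemma}
\begin{proof}
A slow function satisfies $|\hat\eta(\xi)|\le C_m(r|\xi|)^{-m}$ for all $m$. Hence $\int_{|\xi|>c/h}|\hat\eta|=O(h^\infty)$ for each $c>0$, and $\|\eta-\phi_h*\eta\|_\infty=O(h^\infty)$. Now use
\[
\int\eta w=\int\eta\,(\phi_h*w)+\int(\eta-\phi_h*\eta)\,w .
\]
All moments of $\phi$ of positive order vanish, so $\|\rho_r-\phi_h*\rho_r\|_1=O((h/r)^m)$ for all $m$. This proves (\ref{eq:slow}).

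By the definition of $\psi$, the function $h\eta_0$ is a finite sum of averages of slow functions multiplied by plane waves of frequency at most $h^{-1}\max\supp\gamma$. By the choice of $\phi$ the same argument applies to it. Thus
\[
\Big|\int\eta_0w\Big|\le CL/h+O(h^\infty)\le\tfrac12\Phi+O(h^\infty).
\]
Finally, Lemma~\ref{lem:field} gives $J(u)-J(z)=\cE-\int w\dvg v$, and (\ref{eq:master}) follows.
\end{proof}

Next we show that $\cE$ controls the error. The plane consists of the set $G:=\{d_1\ge2r,\ d_2\ge2r\}$, the union of boxes $Q:=\{d_1<2r,\ d_2<2r\}$, and strips along the grid lines. Near a grid line we use a coordinate $s$ along the line and the signed distance $t$ from it. Let $I$ be a measurable subset of the line at distance at least $2r$ from all grid points. We denote by $\mu_I$ the measure $|u_t|\,ds\,dt$ on $I\times[-h^{3/2},h^{3/2}]$, and by $\|\mu_I\|$ its mass.

\begin{lemma}\label{lem:error}
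Fix $m\geq3$ and put $R:=r(\cE+\Delta+\|w\|_1)+L+h^m$. Then
\begin{align}
\int_G|w|+\int_I\int_{h^{3/2}<|t|<4r}|t||u_t|&\le CR,\label{eq:far}\\
\int_I\int_{|t|<2r}|w|\le\int|t|\,d\mu_I+CR&\le Ch\,(\cE\|\mu_I\|)^{1/2}+CR,\label{eq:strip}\\
\int_Q|w|&\le o(h)\,\cE^{1/2}+CR.\label{eq:boxes}
\end{align}
Consequently
\begin{equation}\label{eq:total}
\|w\|_1\le C\big(h\,\cE^{1/2}+r\cE+r\Delta+L\big)+O(h^\infty).
\end{equation}
\end{lemma}
\begin{proof}
On $G$ we have $w-\rho_r*w=u-\rho_r*u$, and $v=0$ within distance $r$ of $G$. Hence $\int_G|w-\rho_r*w|\le r\cE$, and (\ref{eq:slow}) bounds the first term in (\ref{eq:far}). For the second, use (\ref{eq:slack}) and the inequality $|t|\le4r\,\omega(t)$, valid for $h^{3/2}<|t|<4r$.

For $s\in I$, the function $z$ is constant in $t$ on $(0,4r)$ and on $(-4r,0)$. Lemma~\ref{lem:tv}(d) gives
\[
\int_{|t|<2r}|w|\,dt\le\int_{|t|<4r}|t||u_t|\,dt+\int_{2r<|t|<4r}|w|\,dt .
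\]
Integrating over $I$ and using (\ref{eq:far}) proves the first inequality in (\ref{eq:strip}). The second follows by Cauchy--Schwarz, since $\int t^2d\mu_I\le Ch^2\cE$ by (\ref{eq:slack}).

To prove (\ref{eq:boxes}), take one box $Q_0=(-2r,2r)^2$, with its center as the origin, and let $Q_1=(-4r,4r)^2$. By Lemma~\ref{lem:tv}(c), $J(u;Q_1)\to0$. So (\ref{eq:far}) and (\ref{eq:strip}) give
\begin{equation}\label{eq:ring}
\int_{Q_1\setminus Q_0}|w|\le o(h)\,\cE^{1/2}+CR .
\end{equation}
Let $\tilde u$ be the truncation of $u$ to $[-\|z\|_\infty,\|z\|_\infty]$. By Lemma~\ref{lem:tv}(b), $\int_{Q_0}|u-\tilde u|\le4r\|u-\tilde u\|_2\le CR$. The axes and diagonals cut $Q_0$ into eight triangles, and by symmetry it suffices to bound $\int|\tilde u-z|$ over $\{0<x<y<2r\}$.

Put $E(y):=\int_0^{4r}(1-|v_1|)|u_x|\,dx$, so that $\int E\le\cE$. As $\omega$ is nondecreasing on $(0,\infty)$, (\ref{eq:slack}) shows that the variation of $u(\cdot,y)$ on $(x,4r)$ is at most $CrE(y)/(y\,\omega(x))$. Therefore
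\[
|\tilde u-z|(x,y)\le C\min\Big\{1,\frac{rE(y)}{y}\Big(1+\frac{h^2}{x^2}\Big)\Big\}+\frac1{2r}\int_{2r}^{4r}|w(x',y)|\,dx' .
\]
The integral of the last term over the triangle is bounded by (\ref{eq:ring}). The integral of the first term over $0<x<y$ is at most
\[
CrE(y)+Ch\big(rE(y)/y\big)^{1/2}.
\]
Integration over $h^m<y<2r$ gives at most $Cr\cE+Ch(r\log(1/h))^{1/2}\cE^{1/2}$, and $r\log(1/h)\to0$. The part $y\le h^m$ has area at most $h^{2m}$. This proves (\ref{eq:boxes}).

Adding the three estimates and absorbing $Cr\|w\|_1$ gives (\ref{eq:total}). The constants in it need not be tracked in $m$, since $m$ enters only through the terms $o(h)\cE^{1/2}$ and $h^m$.
\end{proof}

\begin{theorem}\label{thm:block}
Let $z$ be a block image, let $(k,\lambda)$ have resolution $h$, and let $\lambda\|n\|_1=o(h^2)$. Then every minimizer $u$ of $F_3$ satisfies $\|u-z\|_1\le Ch^2$. If $z$ has a reversal, then also $\|u-z\|_1\ge ch^2$. If $z$ has none and $n=0$, then $\|u-z\|_1=O(h^\infty)$.
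\end{theorem}
\begin{proof}
By (\ref{eq:master}), (\ref{eq:total}) and (\ref{eq:eps}),
\[
\cE+\tfrac12\Phi\le o(h^2)+C\|w\|_1\le o(h^2)+Ch\,\cE^{1/2}+Cr\cE+Ch\Phi .
\]
Hence
\begin{equation}\label{eq:apriori}
\cE+\Phi+\|w\|_1=O(h^2),\qquad L=O(h^3),\qquad R=o(h^2).
\end{equation}
If there is no reversal and $n=0$, then $\eta_1=0$ and $\Delta=O(h^\infty)$. Then (\ref{eq:master}) gives $\cE+\Phi=O(h^\infty)$, and (\ref{eq:total}) gives the last claim.

Suppose that there is a reversal. Take a filter $\phi$ as in (R2) and put $U:=z^q-\phi_h*(z^q-z)$. Apply Lemma~\ref{lem:split} with $g=\partial_x\phi_h$, $g=\partial_y\phi_h$ and $g=k-\phi_h*k$. This gives
\begin{equation}\label{eq:rough}
\cF(U)\le J(z)-cq+Cq^2/h^2+o(1)\,q .
\end{equation}
Let $q$ be a small multiple of $h^2$. Then (\ref{eq:almost}) yields $J(u)\le J(z)-ch^2$, and Lemma~\ref{lem:tv}(a) gives the lower bound.
\end{proof}

\begin{remark}
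The same proof covers kernels of finite smoothness such as $\hat k=(1+|\xi|^2)^{-\alpha/2}$ with $\alpha>1$. A dyadic decomposition in frequency gives $\|g\|_1\le Ch^{-\alpha}$ in (R1) and $\|\nabla(k-\phi_h*k)\|_1\le Ch^{\alpha-1}$. Define $h$ by $\lambda h^{\alpha+1}=A$, with $A$ a large constant. Then $\varepsilon\le C/A$, and the upper bound only needed $\varepsilon$ to be small. The last term in (\ref{eq:rough}) becomes $CAq^2/h^2$. So for an image with a reversal and $n=0$ the error has exact order $\lambda^{-2/(\alpha+1)}$.
\end{remark}

\section{$F_3$ and 2D bar codes}

Now let $z=\one_S$ be a bar code with $N$ crossings. Four edges end at each crossing, so $\sum_ec_e=4N$. Put
\[
\Gamma:=\sum_e\frac{c_e^2}{\ell_e}.
\]
Along an edge $e$ we use the coordinates $(s,t)$ with $0<s<\ell_e$ and with $t>0$ on the black side.

Let $S^-$ be obtained from $S$ by moving every edge $e$ a distance $q_e$ into the black region, and $S^+$ by moving it the same distance into the white region. At a corner the two displaced edges are prolonged or shortened until they meet. At a crossing the two black quadrants retreat from each other in $S^-$, and the two white quadrants do so in $S^+$. Define
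\[
z_h:=\tfrac12(\one_{S^+}+\one_{S^-}).
\]
Except in a set of area $O(h^4)$ around the vertices, $z_h$ equals $\frac12$ on the seams $\{0<s<\ell_e,\ |t|<q_e\}$ and equals $z$ elsewhere.

\begin{lemma}\label{lem:upper}
If $(k,\lambda)$ has resolution $h$, then $\inf\cF\le J(z)-\frac12\Gamma h^2+o(h^2)$.
\end{lemma}
\begin{proof}
At a corner with edges $e$ and $e'$, the perimeter changes by $q_e+q_{e'}$ for one of the sets $S^\pm$ and by the opposite amount for the other. At a crossing, both perimeters decrease by the sum of the four adjacent $q_e$. Hence
\begin{equation}\label{eq:gain}
J(z_h)\le J(z)-\sum_ec_eq_e=J(z)-\Gamma h^2 .
\end{equation}

It remains to restore the low frequencies. Fix $\theta>1$ and consider the measure
\[
\nu:=\theta^2\Big(\frac13\delta_0+\sum_{j\in\mathbb Z\setminus\{0\}}\frac{2(-1)^j}{\pi^2j^2}\,\delta_{\pi j/\theta}\Big).
\]
Its total variation is $\theta^2$. By the Fourier series of $\xi^2$, we have $\hat\nu(\xi)=\xi^2$ for $|\xi|\le\theta$. Since $\nu(\R)=0$ and the coefficients alternate, $V(t):=\nu((-\infty,t])$ is $O(t^{-2})$. Thus $V\in L^1(\R)$, and $\hat V(\xi)=-i\xi$ for $|\xi|\le\theta$. Set
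\[
U^*:=z_h+\sum_e\frac{q_e^2}{2h^2}\,V(t/h)\,\one_{(0,\ell_e)}(s),
\]
each term being written in the coordinates of its own edge. The term for $e$ has variation $\frac{q_e^2}{2h^2}(\theta^2\ell_e+O(h))$. By (\ref{eq:gain}),
\[
J(U^*)\le J(z)-\big(1-\tfrac12\theta^2\big)\Gamma h^2+O(h^3).
\]
Up to $O(h^4)$ in $L^1$, we have $U^*-z=\sum_eW_e(t)\one_{(0,\ell_e)}(s)$, where
\[
W_e(t):=-\tfrac12\sgn(t)\one_{\{|t|<q_e\}}+\frac{q_e^2}{2h^2}V(t/h).
\]

Let $\varphi$ be a real even Schwartz function on $\R$ with $\hat\varphi=1$ near $[-1,1]$ and $\supp\hat\varphi\subset[-\theta,\theta]$. Put $\varphi_h=h^{-1}\varphi(\cdot/h)$. The convolution of $\varphi_h$ with the second term of $W_e$ is exactly $-\frac12q_e^2\varphi_h'$. By Taylor's formula, its convolution with the first term is $\frac12q_e^2\varphi_h'$ up to an $L^1$ error $Cq_e^3\|\varphi_h''\|_1=O(h^4)$. For the filter $\phi=\varphi\otimes\varphi$ we conclude that
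\[
\|\phi_h*(U^*-z)\|_1=O(h^4),\qquad J\big(\phi_h*(U^*-z)\big)=O(h^3),
\]
the second bound by Bernstein's inequality.

Now let $U:=U^*-\phi_h*(U^*-z)$. Then $J(U)\le J(U^*)+O(h^3)$, and by (R2)
\[
\lambda\|k*(U-z)\|_1\le\lambda\|k-\phi_h*k\|_1\,\|U^*-z\|_1=o(h^2).
\]
Letting $\theta\downarrow1$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $z=\one_S$ be a bar code with $N$ crossings, let $(k,\lambda)$ have resolution $h$, and let $\lambda\|n\|_1=o(h^2)$. Then
\[
\min F_3=J(z)-\frac{h^2}{2}\sum_e\frac{c_e^2}{\ell_e}+o(h^2).
\]
Every minimizer $u$ satisfies $\lambda\|k*(u-z)\|_1=o(h^2)$ and
\[
\|u-z_h\|_1=o(h^2),\qquad\|u-z\|_1=(4N+o(1))\,h^2 .
\]
For each fixed threshold $\tau\in(0,1)$ other than $\frac12$, the set $\{u>\tau\}\triangle S$ also has area $(4N+o(1))h^2$.
\end{theorem}
\begin{proof}
We keep the notation of Section~\ref{sec:min}. For an edge $e$, let $I_e$ be the set of its points at distance at least $2r$ from all grid points, and write $\mu_e:=\mu_{I_e}$. By Lemma~\ref{lem:tv}(c), $\|\mu_e\|\le\ell_e+o(1)$. The same lemma gives $\|\mu_I\|\to0$ for the parts $I$ of the grid lines that are not in $\partial S$. Thus Lemma~\ref{lem:error} and (\ref{eq:apriori}) show that
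\begin{equation}\label{eq:outside}
\text{the integral of $|w|$ outside the strips $I_e\times(-2r,2r)$ is $o(h^2)$.}
\end{equation}

\emph{Step 1: the vector field along an edge.} Consider the line $y=y_j$. The endpoints of its edges are active, and their interior points are not. We have $|a_j|=1$ at crossings and $a_j=0$ at all other active points. A crossing has an edge on both sides, so $a_j'=0$ off the edges. If both ends of an edge are crossings, then $a_j$ has opposite signs at them. Indeed, just above the edge the binary function $z$ jumps at both ends and is constant in between. The same applies to vertical lines. Hence $\eta_1$ is supported in the disjoint rectangles
\[
T_e:=\{2r\le s\le\ell_e-2r,\ |t|\le r\},\qquad\text{and}\quad |\eta_1|\le\frac{c_e}{\ell_e-4r}\ \text{ on } T_e .
\]
Also, for each compact interval $K\subset(0,\ell_e)$, the component of $v$ parallel to $e$ has modulus at most $1-c_K$ on $K\times(-r,r)$, with $c_K>0$.

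\emph{Step 2: the lower bound for the energy.} By Step 1, (\ref{eq:strip}), (\ref{eq:apriori}) and (\ref{eq:outside}),
\[
\int\eta_1w\le\sum_e\frac{c_e}{\ell_e}\int|t|\,d\mu_e+o(h^2).
\]
For $|t|\le h^{3/2}$ we have $1-|\Psi(t)|\ge\beta t^2/(2h^2)$. So the second bound in (\ref{eq:slack}) gives
\[
\cE\ge\frac{\beta}{2h^2}\sum_e\int t^2\,d\mu_e .
\]
In particular $\int t^2d\mu_e=O(h^4)$. Inserting both estimates in (\ref{eq:master}), we find
\[
\cF(u)-J(z)\ge\tfrac12\Phi+\frac1{2h^2}\sum_e\int\big(\beta t^2-2q_e|t|\big)\,d\mu_e-o(h^2).
\]
The measures $\mu_e$ do not depend on $\beta$, and $\beta<1$ is arbitrary. Hence this also holds with $\beta=1$. Complete the square and use $\sum_eq_e^2\|\mu_e\|\le(\Gamma+o(1))h^4$ to obtain
\[
\cF(u)-J(z)+\tfrac12\Gamma h^2\ge\tfrac12\Phi+\frac1{2h^2}\sum_e\int(|t|-q_e)^2\,d\mu_e-o(h^2).
\]
By Lemma~\ref{lem:upper} and (\ref{eq:almost}), the left-hand side is at most $o(h^2)$. This proves the formula for $\min F_3$ and shows that $\Phi=o(h^2)$. By Cauchy--Schwarz it also gives $\int\big||t|-q_e\big|\,d\mu_e=o(h^2)$. With (\ref{eq:far}),
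\begin{equation}\label{eq:conc}
\int_{I_e}\int_{|t|<4r}\big||t|-q_e\big|\,|u_t|=o(h^2).
\end{equation}

\emph{Step 3: the profile across an edge.} Fix $e$ and write $q=q_e$. Apply the first inequality of Lemma~\ref{lem:tv}(d) outwards from $t=\pm q$, with $l=2r-q$. By (\ref{eq:conc}) and (\ref{eq:far}),
\begin{equation}\label{eq:offseam}
\int_{I_e}\int_{q<|t|<2r}|w|=o(h^2).
\end{equation}
If $q=0$, this is all we need for $e$. Otherwise let $\bar u(s):=\frac1{2q}\int_{-q}^qu(s,t)\,dt$ for $0<s<\ell_e$. The second inequality of Lemma~\ref{lem:tv}(d) and (\ref{eq:conc}) give
\begin{equation}\label{eq:onseam}
\int_{I_e}\int_{|t|<q}|u-\bar u(s)|=o(h^2).
\end{equation}

\emph{Step 4: the grey value.} For $\zeta\in C_c^\infty(0,\ell_e)$, the function $\zeta(s)\chi(t/r)$ is slow. Its integral against $w$ is $O(h^3)$ by (\ref{eq:slow}) and (\ref{eq:apriori}). By (\ref{eq:outside}) and (\ref{eq:offseam}), the same integral equals $2q\int\zeta\,(\bar u-\frac12)\,ds+o(h^2)$. Hence $\bar u\to\frac12$ in the sense of distributions. For a compact interval $K\subset(0,\ell_e)$, Step 1 gives
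\[
\int_K|\bar u'|\le\frac1{2q}\int_K\int_{|t|<q}|u_s|\le\frac{\cE}{2qc_K}=O(1).
\]
By compactness, $\bar u\to\frac12$ in $L^1(K)$.

Near the ends of the edge we use the truncation $\tilde u$. Lemma~\ref{lem:tv}(b) gives $\|u-\tilde u\|_2=O(h^2)$, and the seam has area $O(h^2)$. So the integral of $|u-\frac12|$ over the part of the seam with $s\notin K$ is at most $Cq(\ell_e-|K|)+O(h^3)$. Letting $K$ exhaust $(0,\ell_e)$ and using (\ref{eq:onseam}), we get
\[
\int_{I_e}\int_{|t|<q}|u-\tfrac12|=o(h^2).
\]

Combine this with (\ref{eq:offseam}), (\ref{eq:outside}) and $\int_Q|z_h-z|=O(rh^2)$. The result is $\|u-z_h\|_1=o(h^2)$. Each of $\|z_h-z\|_1$, $|S^+\setminus S|$ and $|S\setminus S^-|$ equals
\[
\sum_e\ell_eq_e+O(h^4)=4Nh^2+O(h^4).
\]
By Chebyshev's inequality, $\{u>\tau\}$ agrees up to area $o(h^2)$ with $S^+$ if $\tau<\frac12$, and with $S^-$ if $\tau>\frac12$. The remaining claims follow.
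\end{proof}

\begin{remark}
For diffraction-limited blur, the competitors $U$ in Theorem~\ref{thm:block} and Lemma~\ref{lem:upper} satisfy $k*U=k*z$ exactly. Minimality was used only for comparison with them and with $z$. So the error estimates of Theorems~\ref{thm:block} and~\ref{thm:main} also hold for minimizers of $J$ subject to $k*u=k*z$. This is the planar version of the super-resolution problem in \cite{HW}.
\end{remark}

\section{Noisy signals and the constraint $0\le u\le1$}

In this section $k$ is the Gaussian with standard deviation $\sigma$, and the noise level $\delta$ tends to zero. The first result shows that no rule for choosing $\lambda$ overcomes the logarithmic rate, even a rule that knows both $z$ and the noise.

\begin{theorem}\label{thm:noise}
Let $z$ be a bar code with $N\ge1$ crossings, and put $D(\delta):=2N\sigma^2/\log(1/\delta)$.
\begin{enumerate}
\item If $\lambda=\delta^{-1}(\log(1/\delta))^{-2}$ and $\|n\|_1\le\delta$, then every minimizer of $F_3$ satisfies $\|u-z\|_1=(1+o(1))D(\delta)$.
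\item For each small $\delta$ there is an $n$ with $\|n\|_1\le\delta$ such that, uniformly over all $\lambda>0$, every minimizer of $F_3$ satisfies $\|u-z\|_1\ge(1-o(1))D(\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1 we have $\lambda\delta=o(h^2)$ and $4Nh^2=(1+o(1))D(\delta)$, so Theorem~\ref{thm:main} applies.

For part 2, let $\lambda_0:=1/\delta$ and let $h_0$ be the corresponding resolution, so that $4Nh_0^2=D(\delta)$. Let $u_0$ minimize $\cF$ for $\lambda_0$, and put $n:=k*(u_0-z)$. Then $f=k*u_0$. By Theorem~\ref{thm:main}, $\lambda_0\|n\|_1=o(h_0^2)$, and so $\|n\|_1\le\delta$. Take any sequence $\delta\to0$ with parameters $\lambda$ and minimizers $u$. After passing to a subsequence, one of three cases occurs.

If $\lambda\ge\lambda_0$, then
\[
J(u)+\lambda_0\|k*(u-z)\|_1\le F_3(u)+\lambda_0\|n\|_1\le J(u_0)+\lambda_0\|n\|_1 .
\]
So $u$ also minimizes $\cF$ for $\lambda_0$, and its error is $(1+o(1))D(\delta)$.

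If $\lambda<\lambda_0$ and $\lambda\to\infty$, then $h\ge h_0$ and $\lambda\|n\|_1=o(h^2)$. The error is $(4N+o(1))h^2\ge(1-o(1))D(\delta)$.

If $\lambda$ is bounded by some $\Lambda$, Corollary~\ref{cor:fail} with the parameter $\Lambda$ gives $J(u)\le J(z)-c+\Lambda\delta$. By Lemma~\ref{lem:tv}(a) the error stays bounded away from zero.
\end{proof}

The correction $V$ in Lemma~\ref{lem:upper} oscillates, and so it takes the image out of the range $[0,1]$. Forbidding this changes the rate completely. The problem remains convex, and its discretization in \cite{CGO} remains a linear program.

\begin{theorem}\label{thm:box}
Let $z$ be any bar code, let $\|n\|_1\le\delta$, and let $\lambda=\delta^{-1/2}$. Every minimizer $u$ of $F_3$ over $BV(\R^2;[0,1])$ satisfies
\[
\|u-z\|_1=O\big((\log(1/\delta))^{-m}\big)\qquad\text{for every } m .
\]
\end{theorem}
\begin{proof}
The claim is that $\|w\|_1=O(h^\infty)$. Mollification preserves the constraint, $z$ is admissible, and $\lambda\|n\|_1\le1/\lambda=O(h^\infty)$. Hence $\Delta=O(h^\infty)$. Lemmas~\ref{lem:low} and~\ref{lem:error} used minimality only through $\Delta\to0$, so they apply. By Lemma~\ref{lem:kernels}, $L=O(h^\infty)$.

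For an edge $e$, let $\zeta\ge0$ be a cutoff at scale $r$ which is supported in $(0,\ell_e)$ and equals $1$ on $[2r,\ell_e-2r]$. The function
\[
\eta:=-\frac tr\,\chi\Big(\frac t{2r}\Big)\zeta(s)
\]
is slow. On its support $z=\one_{\{t>0\}}$, so the constraint gives $\eta w\ge0$. On the rectangle $T_e$ of Step 1 above, $\eta w=|t||w|/r$. By (\ref{eq:slow}), $\int_{T_e}|t||w|=O(h^\infty)$. Since $|w|\le1$, splitting $T_e$ at $|t|=h^m$ for arbitrary $m$ shows that $\int_{T_e}|w|=O(h^\infty)$.

Therefore $\int\eta_1w=O(h^\infty)$. Now (\ref{eq:master}) gives $\cE=O(h^\infty)$, and (\ref{eq:total}) completes the proof.
\end{proof}

\section{Discussion}

For a fixed bar code and high resolution, the leading error of $F_3$ depends only on the number of crossings. Its cause is local, but it is spread evenly along the edges that end at the crossings. In practical terms, the range constraint should be imposed during the minimization, since thresholding afterwards at a level other than $\frac12$ leaves the leading error unchanged. Even the constrained functional is not faithful to a code with a crossing, because the competitor $z^q$ of Lemma~\ref{lem:split} takes values in $[0,1]$.

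Some questions are not settled here.
\begin{itemize}
\item \textbf{Kernels with Fourier zeros.} The hat kernel used in the experiments of \cite{CGO} is covered by Corollary~\ref{cor:fail}, but not by our error estimates.
\item \textbf{Grey values.} For general block images we have found the order of the error but not its constant.
\item \textbf{Finer asymptotics.} We do not know the exact rate in Theorem~\ref{thm:box}, nor the effect of thresholding at exactly $\frac12$, which depends on lower order terms in the seams.
\end{itemize}

\appendix
\section{Properties of the total variation and of the kernels}

\begin{lemma}\label{lem:tv}
Let $z$ be a block image and $u\in BV(\R^2)$.
\begin{enumerate}
\item[(a)] $J(u)\ge J(z)-C\|u-z\|_1$.
\item[(b)] The truncation $\tilde u$ of $u$ to $[-\|z\|_\infty,\|z\|_\infty]$ satisfies
\[
\|u-\tilde u\|_2\le C\big((J(u)-J(z))^++\|u-z\|_1\big).
\]
\item[(c)] Let $u_h\to z$ in $L^1$ and $\limsup J(u_h)\le J(z)$. If the sets $A_h$ lie within distance $o(1)$ of a closed set $A$, then $\limsup J(u_h;A_h)\le J(z;A)$.
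\item[(d)] For an absolutely continuous function $g$ of one variable, with mean $\bar g$ on $(-q,q)$,
\[
\int_0^l|g|\le\int_0^{2l}t|g'|+\int_l^{2l}|g|,\qquad\int_{-q}^q|g-\bar g|\le2\int_{-q}^q(q-|t|)|g'| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is the argument of \cite[Theorem 4.1]{CGO}. On each horizontal line interpolate the values $p_i(y)$ at the points $x_i$ affinely, and go to zero within unit distance of the outermost ones. Do the same on vertical lines. The resulting field $v^0$ has components bounded by $1$ and bounded divergence. It satisfies $J(z)=-\int z\dvg v^0$ and $J(u)\ge-\int u\dvg v^0$.

(b) By the coarea formula, $J(u-\tilde u)=J(u)-J(\tilde u)$. Apply (a) to $\tilde u$, note that $|\tilde u-z|\le|u-z|$, and use the Sobolev inequality $\|\cdot\|_2\le CJ(\cdot)$.

(c) Use lower semicontinuity of the variation on the open set of points at distance more than $\kappa$ from $A$. Subtract from the total variation and let $\kappa\to0$.

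(d) For the first inequality, integrate $|g(t)|\le|g(t+l)|+\int_t^{t+l}|g'|$ over $(0,l)$. For the second, use $\int|g-\bar g|\le2\int|g-g(0)|$ and Fubini's theorem.
\end{proof}

We use Wiener's lemma in the following form. If $k,\phi\in L^1(\R^2)$, and $\hat\phi$ has compact support on which $\hat k$ does not vanish, then $\phi=g*k$ for some $g\in L^1(\R^2)$.

\begin{lemma}\label{lem:kernels}
The functional $F_3$ has a minimizer over $BV(\R^2)$ and over $BV(\R^2;[0,1])$. Both examples in the introduction have resolution $h$. For the Gaussian, (R1) holds with $\|g\|_1/\lambda=O(h^\infty)$.
\end{lemma}
\begin{proof}
Since $\hat k(0)=1$, some filter has the form $g*k$. Hence $\|u\|_1\le C(\|k*u\|_1+J(u))$. Minimizing sequences are therefore bounded in $BV(\R^2)$ and in $L^2$. Both terms of $F_3$ are weakly lower semicontinuous in $L^2$, and the constraint is weakly closed. This gives existence.

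For diffraction-limited blur, Wiener's lemma and scaling give (R1) with $\|g\|_1=O(1)$. In (R2) we have $k=\phi_h*k$.

For the Gaussian, $\hat k(\xi)=\lambda^{-h^2|\xi|^2}$. We use the inequality $\|g\|_1\le C\|\hat g\|_{H^2}$, which follows from Cauchy--Schwarz and Plancherel. In (R1), $\hat g=\hat\phi(h\xi)/\hat k(\xi)$ is supported in $|\xi|\le\theta/h$ for some $\theta<1$. Thus $\|g\|_1\le h^{-C}\lambda^{\theta^2}$. In (R2), $(1-\hat\phi(h\xi))\hat k(\xi)$ is supported in $|\xi|\ge\theta/h$ for some $\theta>1$. Thus $\|k-\phi_h*k\|_1\le h^{-C}\lambda^{-\theta^2}$. Every negative power of $\lambda=e^{\sigma^2/(2h^2)}$ is $O(h^\infty)$, and the claims follow.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{BO} M. Burger and S. Osher, Convergence rates of convex variational regularization, \emph{Inverse Problems} 20 (2004).
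\bibitem{CF} E. J. Cand\`es and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, \emph{Comm. Pure Appl. Math.} 67 (2014).
\bibitem{CE} T. F. Chan and S. Esedo\=glu, Aspects of total variation regularized $L^1$ function approximation, \emph{SIAM J. Appl. Math.} 65 (2005).
\bibitem{CG} R. Choksi and Y. van Gennip, Deblurring of one dimensional bar codes via total variation energy minimisation, arXiv:0910.2494.
\bibitem{CGO} R. Choksi, Y. van Gennip and A. Oberman, Anisotropic total variation regularized $L^1$-approximation and denoising/deblurring of 2D bar codes, \emph{Inverse Probl. Imaging} 5 (2011), 591--617. Numbering refers to the version with errata, arXiv:1007.1035.
\bibitem{Dab} N. Dabrock, Characterization of minimizers of an anisotropic variant of the Rudin--Osher--Fatemi functional with $L^1$ fidelity term, arXiv:1704.00451.
\bibitem{DDP} Y. De Castro, V. Duval and R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization, \emph{Inverse Problems} 40 (2024).
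\bibitem{GAGC} Y. van Gennip, P. Athavale, J. Gilles and R. Choksi, A regularization approach to blind deblurring and denoising of QR barcodes, arXiv:1410.6333.
\bibitem{HW} M. Holler and B. Wirth, Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757.
\bibitem{IMS} J. A. Iglesias, G. Mercier and O. Scherzer, A note on convergence of solutions of total variation regularized linear inverse problems, arXiv:1711.06495.
\bibitem{Mao} Y. Mao, Reconstruction of binary functions and shapes from incomplete frequency information, arXiv:1104.0446.
\bibitem{ROF} L. I. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, \emph{Phys. D} 60 (1992).
\end{thebibliography}

\end{document}
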